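# An ε-variational inequality determines its convex part, except in rank one

Claude

*Autonomous unpublished manuscript*

**MSC:** 49J40, 49N15, 52A41, 26B25

**Keywords:** ε-variational inequalities; ε-subdifferential; conjugate functions; determination of convex functions; quasiregular mappings

**Abstract.** The dual of an ε-variational inequality is built from a splitting of its data into an operator and a convex function. We ask whether the inequality determines this splitting. Fix ε > 0 and consider single-valued operators and proper, convex, lower semicontinuous functions on a separated locally convex space. We prove that the solution sets, for all right-hand sides, determine the function up to a continuous affine term whenever its rank is different from one. Equivalently, such a function is determined, up to that term, by its ε-subdifferentials, each known only up to a translation. In rank one the statement fails: we construct two convex functions on the real line, with periodic nonconstant difference, whose ε-subdifferentials have equal length at every point.

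## 1. Introduction

Mosco's duality scheme [1] treats the two ingredients of a variational inequality differently: the operator is inverted and the convex function is conjugated. Kum, Kim and Lee [2] adapted the scheme to approximate solutions, and Cioban and Csetnek [3] extended it to perturbation functions $\Phi$ on locally convex spaces. For a single-valued operator $F:X\to X^*$, with $f=\Phi(\cdot,0)$ and a right-hand side $b\in X^*$, the primal problem of [3] reads

$$
(\mathrm{VI})^{F,f}_{\varepsilon,b}\qquad \text{Find } \bar x\in\operatorname{dom}f \text{ s.t. } \langle F(\bar x)-b,x-\bar x\rangle\ge f(\bar x)-f(x)-\varepsilon\quad\forall x\in X.
$$

This is the inclusion $b\in F(\bar x)+\partial_\varepsilon f(\bar x)$.

For $\varepsilon=0$ the splitting into $F$ and $f$ is a matter of choice. Any smooth convex summand of $f$ can be moved into $F$ as a gradient. The solutions stay the same, but the dual problem changes. Our question is how much of this freedom remains for a fixed $\varepsilon>0$:

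> If $(\mathrm{VI})^{F,f}_{\varepsilon,b}$ and $(\mathrm{VI})^{G,g}_{\varepsilon,b}$ have the same solutions for every $b$, must $f-g$ be affine?

Since $F$ and $G$ are arbitrary, the hypothesis says only that $\partial_\varepsilon f(x)$ is a translate of $\partial_\varepsilon g(x)$, by an unknown vector depending on $x$.

For proper, convex, lower semicontinuous functions the answer depends on the rank of $f$, which is the dimension of its domain modulo the directions along which $f$ is affine. The answer is positive if the rank is not one (Theorem 3.6). No smoothness, coercivity or regularity condition is needed. In rank one there is a counterexample, even with Lipschitz, strongly monotone operators (Theorem 5.1).

Earlier determination theorems use different data. In Banach spaces, $\partial f$ determines $f$ up to a constant [4]. Burachik, Martínez-Legaz and Rocco [5] reach this conclusion, for subdifferentials with a common open domain, when the ε-subdifferentials intersect for all $\varepsilon>0$. In Hilbert spaces, the norm of the minimal subgradient determines a convex function bounded from below, again up to a constant [6]. All these results use the position of the subgradients, which is unavailable here.

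The closest geometric results known to us are Rogers' theorem on convex bodies with homothetic sections [7] and its variants for non-concurrent planes [8,9]. They concern compact bodies and sections in all directions, while our sets correspond to non-vertical sections of an unbounded epigraph. From that circle of ideas we take the comparison of two sections along a common chord. In the nondegenerate case it shows that the unknown translation is quasiregular on planes. The underlying inequality is an unsigned form of the δ-monotonicity studied by Kovalev [10].

## 2. Preliminaries

Throughout, $\varepsilon>0$ and $X$ is a real separated locally convex space. We call a function *closed* if it is proper, convex and lower semicontinuous. Standard facts are taken from [11,12]. For a closed $f$ put

$$\Delta_f(x,u)=f(x)+f^*(u)-\langle u,x\rangle ,$$

so that $\partial_\varepsilon f(x)=\{u:\Delta_f(x,u)\le\varepsilon\}$. This set is nonempty exactly when $x\in\operatorname{dom}f$. It is then weak\* closed and convex, with support function

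$$f'_\varepsilon(x;d)=\inf_{t>0}\frac{f(x+td)-f(x)+\varepsilon}{t}\tag{1}$$

(see [12, Theorem 2.4.11]).

We call two closed functions $f,g$ *ε-equivalent* if they have the same domain $C$ and, for each $x\in C$, there is $c(x)\in X^*$ with $\partial_\varepsilon f(x)=\partial_\varepsilon g(x)+c(x)$. The last condition means that

$$f'_\varepsilon(x;d)=g'_\varepsilon(x;d)+\langle c(x),d\rangle\qquad\forall d\in X.\tag{2}$$

By (1), this relation survives the addition of a continuous affine function to either $f$ or $g$. It also survives restriction to a line or plane meeting $C$. We always write $w=f-g$ on $C$.

Let $L_f$ be the space of directions $d$ such that $f$ is finite and affine on one, equivalently every, line $x+\mathbb Rd$ with $x\in C$. It is the annihilator of $\operatorname{dom}f^*-\operatorname{dom}f^*$. As in [11, Section 8], the *rank* of $f$ is

$$\operatorname{rank}f=\dim\big(\operatorname{lin}(C-C)/L_f\big)\in\{0,1,\dots,\infty\}.$$

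This is the rank of the pairing between $\operatorname{lin}(C-C)$ and $\operatorname{lin}(\operatorname{dom}f^*-\operatorname{dom}f^*)$. Hence $\operatorname{rank}f^*=\operatorname{rank}f$.

Suppose that $X=\mathbb R^n$ and $D=\operatorname{int}C\ne\emptyset$. On $D$ the sets $\partial_\varepsilon f(x)$ are compact, locally bounded and locally Lipschitz in the Hausdorff metric [13]. Indeed, let $R$ be a local bound. Moving $u\in\partial_\varepsilon f(y)$ towards a point of $\partial f(z)$ by the fraction $2R|y-z|/\varepsilon$ brings it into $\partial_\varepsilon f(z)$. Thus, if (2) holds on $D$, then $c$ is uniquely defined and locally Lipschitz there.

Closed functions are continuous along segments in their domains. So $w$ is affine on $C$ once it is affine on $D$, and for $x\in D$ the infimum in (1) may be restricted to $x+td\in D$.

We shall use Schauder's fixed point theorem and the following case of Reshetnyak's theorem [14, Theorem I.4.1].

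**Theorem 2.1.** *Let $c$ be a locally Lipschitz map from an open disc into $\mathbb R^2$, with $\|Dc\|^2\le\kappa\det Dc$ almost everywhere for some $\kappa>0$. Then $c$ is constant or all its fibres are discrete.*

## 3. Uniqueness of the splitting

### 3.1. Functions on a line

In this subsection $f,g$ are closed functions on $\mathbb R$ with a common domain, and (2) holds on its interior $I\ne\emptyset$.

**Lemma 3.1.** *There is an affine function $a$ with $|w-a|\le\varepsilon$ on $I$.*

**Proof.** Suppose that somewhere on $[y,z]\subset I$ the function $w$ lies more than $\varepsilon$ below its chord. After adding an affine function to $g$, we have $\min_{[y,z]}w=0$ and $w(y)=w(z)>\varepsilon$. Let $x$ be the largest zero of $w$ in $[y,z]$ and put $r=z-x$. For $t\ge r$,

$$\frac{f(x+t)-f(x)+\varepsilon}{t}\ge\frac{f(z)-f(x)}{r}>\frac{g(z)-g(x)+\varepsilon}{r}\ge g'_\varepsilon(x;1).$$

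On $(0,r]$ the left-hand quotient attains its infimum and strictly exceeds the corresponding quotient for $g$. Hence $c(x)>0$. The same argument to the left of $x$, with weak inequalities, gives $-c(x)\ge0$, a contradiction.

By symmetry, $w$ is within $\varepsilon$ of each of its chords. Take the chords over compact intervals exhausting $I$ and pass to a convergent subsequence. ∎

**Lemma 3.2.** *If $f(x)-\mu x$ has a finite limit at $+\infty$ for some $\mu$, then $w$ is affine.*

**Proof.** By Lemma 3.1 and convexity, $g$ also has an asymptote at $+\infty$. Subtracting the asymptotes, we may assume that $f$ and $g$ are nonincreasing and tend to $0$. By (1), $f'_\varepsilon(x;1)=g'_\varepsilon(x;1)=0$ for large $x$. So $c=0$ on some $[x_1,\infty)\subset I$.

Given any such $x_1$, choose $x_0<x_1$ in $I$ such that $\Delta_f(x_1,u)<\varepsilon$ for all $u\in\partial f([x_0,x_1])$, and likewise for $g$.

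Suppose that $w$ is positive somewhere on $[x_0,\infty)$, and let $p$ be its largest maximizer there. Then $f(p)>0$, so any $u\in\partial f(p)$ is negative. The function $\Delta_f(\cdot,u)$ tends to $+\infty$ at $+\infty$ and is less than $\varepsilon$ at $\max\{p,x_1\}$. It therefore equals $\varepsilon$ at some $x>\max\{p,x_1\}$. Since $c(x)=0$, we have $u\in\partial_\varepsilon g(x)$. Thus

$$f(p)=f(x)+u(p-x)-\varepsilon,\qquad g(p)\ge g(x)+u(p-x)-\varepsilon .$$

This gives $w(p)\le w(x)$, contrary to the choice of $p$.

By symmetry $w=0$ on $[x_0,\infty)$, and then $c=0$ there by (1). The set of admissible points $x_1$ is therefore open and closed in $I$, and $w=0$ on $I$. ∎

**Lemma 3.3.** *The function $c$ is not strictly monotone on $I$.*

**Proof.** Otherwise, by symmetry and Lemma 3.1, we may assume that $c$ is strictly increasing and $w$ is bounded. Put $S(\mu)=\sup_{x\in I}(\mu x-w(x))$.

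If $\mu<c(x_2)$, this supremum can be restricted to $x\le x_2$. If it could not, there would be $\bar x>x_2$ maximizing $\mu x-w(x)$ over $I\cap(-\infty,\bar x]$. By (1) this gives $f'_\varepsilon(\bar x;-1)\ge g'_\varepsilon(\bar x;-1)-\mu$, that is, $c(\bar x)\le\mu$, which is impossible. Similarly, if $\mu>c(x_1)$, the supremum can be restricted to $x\ge x_1$. In particular $S$ is finite on $c(I)$.

Fix $x_0\in I$ and put $\mu=c(x_0)$. For $x_2>x_0$ and $0<\kappa<c(x_2)-\mu$, we obtain $S(\mu+\kappa)\le S(\mu)+\kappa x_2$. Hence

$$\mu x-w(x)\le S(\mu)-\kappa(x-x_2)\qquad\forall x\in I.\tag{3}$$

This inequality and its counterpart on the left show that every maximizing sequence tends to $x_0$. So $S(\mu)=\mu x_0-w(x_0)$.

The infimum defining $f'_\varepsilon(x_0;1)$ can be restricted to $t\ge t_0$ for a small $t_0>0$. For such $t$, inequality (3) with $x_2=x_0+t_0/2$ gives $w(x_0+t)-w(x_0)\ge(\mu+\kappa/2)t$. Therefore $c(x_0)\ge\mu+\kappa/2$, a contradiction. ∎

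### 3.2. Functions on a plane

Now $f,g$ are closed functions on $\mathbb R^2$ with a common domain, and (2) holds on its interior $D\ne\emptyset$. Write $K_y=\partial_\varepsilon f(y)$. For distinct $y,z\in D$ put

$$H=\{u:\langle u,z-y\rangle=f(z)-f(y)\},\qquad e=c(y)-c(z).$$

By the mean value theorem, the line $H$ contains a subgradient $u_0$ of $f$ at a point of $[y,z]$. If $z$ is close to $y$, then $u_0\in K_y$.

**Lemma 3.4.** *We have $K_y\cap H=K_z\cap H$, and one of the sets $(K_y\cap H)+e$ and $K_y\cap(H+e)$ contains the other. In particular, if $K_y\cap H\neq\emptyset$ and $\langle e,z-y\rangle=0$, then $e=0$.*

**Proof.** On $H$ we have $\Delta_f(y,\cdot)=\Delta_f(z,\cdot)$, which gives the first assertion. For $u\in H$ it follows that

$$u\in K_y\iff\Delta_g(z,u-c(z))\le\varepsilon,\qquad u+e\in K_y\iff\Delta_g(y,u-c(z))\le\varepsilon .$$

The two functions of $u$ on the right differ by a constant on $H$, so their sublevel sets are nested.

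If $\langle e,z-y\rangle=0$, then $H+e=H$. A nonempty compact set cannot be nested with a nontrivial translate of itself, so $e=0$. ∎

**Proposition 3.5.** *If $L_f=\{0\}$, then $w$ is affine.*

**Proof.** The set $\operatorname{dom}f^*$ has nonempty interior. Hence so do the sets $K_y$ and $\operatorname{dom}g^*$.

*Case 1: one of the sets $\operatorname{dom}f^*$, $\operatorname{dom}g^*$ is not open.* Say that $\operatorname{dom}f^*$ contains a boundary point $v$, with outer normal $d\ne0$. The recession function of $f$ is the support function of $\operatorname{dom}f^*$ [11, Theorem 13.3]. So $f-\langle v,\cdot\rangle$ is nonincreasing in the direction $d$, and it is bounded from below.

Fix $x_0\in D$ and let $\Lambda=D\cap(x_0+\mathbb Rd)$. This set contains $x_0+\mathbb R_+d$. By Lemma 3.2, $w$ is affine on $\Lambda$, so $\langle c(\cdot),d\rangle$ is constant there. By Lemma 3.4, $c$ itself is constant on $\Lambda$. After adding an affine function to $g$, we have

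$$f=g\quad\text{and}\quad\partial_\varepsilon f=\partial_\varepsilon g\qquad\text{on }\Lambda .$$

Let $u\in\operatorname{int}\operatorname{dom}f^*$ satisfy $\Delta_f(x_0,u)<\varepsilon$. Since $\Delta_f(\cdot,u)$ is coercive, it equals $\varepsilon$ at some $x\in\Lambda$. Then $\Delta_g(x,u)\le\varepsilon$, so $g^*(u)\le f^*(u)$. Approximation along segments extends this inequality to every $u$ with $\Delta_f(x_0,u)<\varepsilon$.

In particular, it holds for $u\in\partial f(p)$ with $p$ near $x_0$. Hence

$$g(p)\ge\langle u,p\rangle-g^*(u)\ge f(p).$$

The reverse inequality follows in the same way. Thus the original $w$ is affine near every $x_0\in D$, and so it is affine on $D$.

*Case 2: both sets are open.* Then $\{\Delta_f<\varepsilon\}$ and $\{\Delta_g<\varepsilon\}$ are open in $D\times\mathbb R^2$. The map $\partial f$ is upper semicontinuous with compact values on $D$. So each point of $D$ is the centre of an open disc $B\subset D$ for which there are $r,R>0$ such that, for all distinct $y,z\in B$,

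$$\{u:|u-u_0|\le r\}\subset K_y\subset\{u:|u|\le R\},\qquad |e|\le r/2 .$$

Use orthonormal coordinates with first axis along $z-y$, and let $s$ be the first coordinate of $u_0$. The upper and lower boundaries of $K_y$ are graphs of a concave function $\sigma^+$ and a convex function $\sigma^-$. Both are bounded by $R$ on $[s-r,s+r]$, so both are $4R/r$-Lipschitz on $[s-r/2,s+r/2]$.

By Lemma 3.4, $e_2$ lies between the two numbers $\sigma^\pm(s+e_1)-\sigma^\pm(s)$. With $L=1+4R/r$ we obtain

$$|c(y)-c(z)|\,|y-z|\le L\,\big|\langle c(y)-c(z),y-z\rangle\big|\qquad\forall y,z\in B.\tag{4}$$

At a point of differentiability, $A=Dc$ therefore satisfies $|A\xi|\le L|\langle A\xi,\xi\rangle|$ for all unit vectors $\xi$.

No matrix of rank one has this property. For $A\xi=\langle\nu,\xi\rangle p$ it would give $|p|\le L|\langle p,\xi\rangle|$ for a dense set of unit vectors, hence for all of them. A nonzero matrix with the property is thus invertible, its quadratic form is definite, and its determinant is positive. The matrices of norm one with the property form a compact set, so $\|Dc\|^2\le\kappa\det Dc$ almost everywhere on $B$ for some $\kappa$.

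Suppose that $c$ is not constant on $B$. By Theorem 2.1, each set $B\setminus c^{-1}(c(y))$ is connected. By (4), the pairing $\langle c(y)-c(z),y-z\rangle$ has a fixed sign as $z$ runs through this set. The pairing is symmetric in $y$ and $z$, so the sign does not depend on $y$. Hence $c$ or $-c$ is monotone on $B$. It is strictly monotone, since otherwise (4) would make $c$ constant on a segment.

Near each point of $D$, therefore, $c$ is constant, or $c$ is strictly monotone, or $-c$ is strictly monotone. Since $D$ is connected, one alternative holds throughout. Lemma 3.3, applied on any line meeting $D$, excludes the last two. So $c$ is constant, and we may assume that $c=0$.

For distinct $y,z\in B$, take an endpoint $u$ of the segment $K_y\cap H=K_z\cap H$. It is a boundary point of both $K_y$ and $K_z$. Hence $\Delta_f$ and $\Delta_g$ both equal $\varepsilon$ at $(y,u)$ and at $(z,u)$. This gives $w(y)=g^*(u)-f^*(u)=w(z)$, so $w$ is constant. ∎

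### 3.3. The general result

**Theorem 3.6.** *Let $f,g$ be closed functions on $X$ with $\operatorname{rank}f\ne1$.*

(i) *They are ε-equivalent if and only if $f=g+\langle u,\cdot\rangle+\gamma$ for some $u\in X^*$ and $\gamma\in\mathbb R$.*

(ii) *Let $F,G:X\to X^*$ be arbitrary maps. The problems $(\mathrm{VI})^{F,f}_{\varepsilon,b}$ and $(\mathrm{VI})^{G,g}_{\varepsilon,b}$ have the same solutions for every $b\in X^*$ if and only if, for some $u\in X^*$ and $\gamma\in\mathbb R$,*

$$f=g+\langle u,\cdot\rangle+\gamma,\qquad G(x)-F(x)-u\in(\operatorname{dom}f-\operatorname{dom}f)^\perp\quad\forall x\in\operatorname{dom}f .$$

**Proof.** (i) Only necessity needs proof. Take distinct $x,y\in C$ and put $d=y-x$. We claim that $w$ is affine on $C\cap(x+\mathbb Rd)$.

If $d\in L_f$, Lemma 3.1 shows that on the whole line $g$ is within $\varepsilon$ of an affine function. Being convex, it is affine there.

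If $d\notin L_f$, then $\operatorname{rank}f\ge2$, and there is $z\in C$ with $z-x\notin\mathbb Rd+L_f$. The restriction of $f$ to the plane through $x,y,z$ has a two-dimensional domain and is affine on no line. Proposition 3.5 proves the claim.

By the claim, (1) and (2), we have $w(y)-w(x)=\langle c(x),y-x\rangle$ for all $x,y\in C$. Fix $x$ and take $u=c(x)$.

(ii) Equality of the solution sets means $F+\partial_\varepsilon f=G+\partial_\varepsilon g$. This is ε-equivalence with $c=G-F$. The last formula in the proof of (i) shows that each $c(x)-u$ vanishes on $C-C$. The converse holds because $\partial_\varepsilon g(x)$ is invariant under translations by $(C-C)^\perp$. ∎

## 4. Consequences

When the linear mapping is the identity, the dual problem of [2,3] asks for $v\in X^*$ with

$$F^{-1}(b-v)\cap\partial_\varepsilon f^*(v)\neq\emptyset .$$

Suppose that $\operatorname{rank}f\ne1$ and that $\operatorname{dom}f$ has dense affine hull. By Theorem 3.6, any other splitting with a single-valued operator satisfies $G=F+u$ on $\operatorname{dom}f$ and $g^*=f^*(\cdot+u)+\gamma$. The primal solution sets thus determine the dual problem up to a translation of its variable.

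Conjugation gives a statement about approximate minimizers.

**Corollary 4.1.** *Let $f,g$ be closed with $\operatorname{rank}f\ne1$. Suppose that, for every $u\in X^*$, the possibly empty sets of ε-minimizers of $f-\langle u,\cdot\rangle$ and $g-\langle u,\cdot\rangle$ are translates of each other. Then $\operatorname{epi}f$ is a translate of $\operatorname{epi}g$.*

**Proof.** These sets are $\partial_\varepsilon f^*(u)$ and $\partial_\varepsilon g^*(u)$. Theorem 3.6(i), applied on $X^*$ with the weak\* topology, gives $f^*=g^*+\langle\cdot,x_0\rangle+\gamma$. Hence $f=g(\cdot-x_0)-\gamma$. ∎

For arbitrary set-valued operators there is no uniqueness, since $\partial_\varepsilon f$ can be absorbed into $F$. Monotone operators behave better.

**Corollary 4.2.** *Let $F,G:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone with nonempty values. Let $f,g$ be closed, with $\operatorname{rank}f\ne1$ and $D=\operatorname{int}\operatorname{dom}f\ne\emptyset$. If $F+\partial_\varepsilon f=G+\partial_\varepsilon g$, then $f$ and $g$ differ by an affine function.*

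**Proof.** The domains of $f$ and $g$ coincide. Both operators are single-valued almost everywhere [15], so $f'_\varepsilon(x;\cdot)-g'_\varepsilon(x;\cdot)$ is linear for almost every $x\in D$. By continuity it is linear for every $x\in D$. Now repeat the proof of Theorem 3.6(i) with $x,y,z\in D$. ∎

## 5. A counterexample in rank one

**Theorem 5.1.** *For every $\varepsilon>0$ there is a convex function $f:\mathbb R\to\mathbb R$ such that $f$ and $g=f(-\,\cdot)$ are ε-equivalent, while $f-g$ is periodic and nonconstant. Moreover, $F+\partial_\varepsilon f=G+\partial_\varepsilon g$ for some Lipschitz, strongly monotone maps $F,G:\mathbb R\to\mathbb R$.*

The function is assembled from distant copies of a convex profile $q$ and its reflection. For a small $h>0$, the endpoints of its ε-subdifferential at $x\in[-1,0]$ will be $-\lambda/h+A$ and $\lambda/h+B$, where

$$B-\lambda x+h\Delta_q(x,B)=\eta,\tag{R}$$

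$$\lambda x-A+h\Delta_q(x,A)=\eta .\tag{L}$$

We must arrange that $B-A$ does not change when $q$ is reflected. We prescribe $q$ on $[-1,1]$, except on one short interval, and find the missing parts by a fixed point argument.

**Proof.** Since $\partial_{t\varepsilon}(tf)=t\,\partial_\varepsilon f$ for $t>0$, it suffices to treat one value of $\varepsilon$.

*Step 1: fixed data.* Put $\theta=1/20$ and $M=(1-\theta^2)/2$. On $[-1,0]$ define

$$f_0(x)=\delta x(x+1),\qquad g_0(x)=\tfrac12\big((x+\theta)_+^2-\theta^2-x\big),\qquad W=f_0-g_0+M,$$

$$V(x)=\int_{-1}^x\min\{1,\,2-\theta+t,\,1-\theta-t\}\,dt,\qquad Y=\frac VW-1 .$$

Both $V$ and $W$ have a simple zero at $-1$. For small $\delta\geq 0$, the function $Y$ is of class $C^{1,1}$ and is smooth on each of the three intervals cut out by $-1+\theta$ and $-\theta$. For $\delta=0$, the quotient $V/W$ on these intervals is

$$3-2\theta+x,\qquad 2-\frac{\theta^2}{x+1},\qquad 2-\frac{\theta^2-(x+\theta)^2}{2W(x)} .$$

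Each expression has positive derivative on its closed interval. We can therefore fix $\delta\in(0,\theta/4)$ with $Y'>0$ on $[-1,0]$. With $\nu=\theta-2\delta$ we have

$$\tfrac9{10}<Y\le Y(0)=1,\quad Y'(0)=\frac\nu M,\quad W'>\tfrac25,\quad W(0)=M,\quad W'(0)=\tfrac12-\theta+\delta .$$

For small $h>0$ put

$$\lambda=1+\tfrac12\theta^2h+\theta Mh^2,\qquad\eta=\lambda-\tfrac12 .$$

Let $x_*=-Mh+O(h^2)$ be the root near $0$ of

$$\lambda x+\tfrac12+h\big(f_0(x)+\tfrac12+\tfrac x2\big)=\eta .\tag{5}$$

We use two sets of unknown functions:

- $\mathcal A$ consists of the $A\in C^{1,1}[-1,x_*]$ with $A(x_*)=-\frac12$, $|A'-Y|\le1$ and $|A''-Y'|\le1$.
- $\mathcal F$ consists of the continuous $\varphi$ on $[x_*,0]$ with $\varphi(x_*)=f_0(x_*)$ and $\varphi(0)=\theta Mh$, such that $\varphi-\theta x^2/(4h)$ is convex and $\theta/2\le\varphi'\le2\theta$.

Both sets are convex and compact in the uniform norm. The first contains a primitive of $Y$. The second contains a parabola, since the prescribed mean slope is $\theta+\delta+O(h)$.

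Fix $(A,\varphi)\in\mathcal A\times\mathcal F$. All estimates below are uniform in this pair as $h\to0$, and those on derivatives are understood almost everywhere.

*Step 2: the equation* (R). Put $g_1(x)=g_0(x)+\theta Mh(1-x/x_*)_+$. Define $p$ to be $f_0$ on $[-1,x_*]$, $\varphi$ on $[x_*,0]$, $g_1(-\,\cdot)$ on $[0,1]$, and $+\infty$ elsewhere. Since $g_1'=-\frac12+2\theta+O(h)$ on $(x_*,0)$, the function $p$ is convex. Its conjugate satisfies

$$p^*(u)=-u\ \text{ for }u\le-\delta,\qquad p^*(u)=\beta(u):=\tfrac12\big(u-\tfrac12+\theta\big)^2\ \text{ for }\tfrac{1-\theta}2\le u\le\tfrac12 .\tag{6}$$

Let $p_0$ be the limiting profile, equal to $f_0$ on $[-1,0]$ and to $g_0(-\,\cdot)$ on $[0,1]$. On $(-\frac12,\frac12)$, the function $(p_0^*)''$ equals $1/(2\delta)$ for $|u|<\delta$, equals $1$ for $u>\frac12-\theta$, and vanishes elsewhere. It follows that

$$V'(x)=-(p_0^*)'(x+\tfrac12)-(p_0^*)'(-x-\tfrac12).$$

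The piece $\varphi$ contributes at most $2h/\theta$ to $(p^*)''$. Hence on $(-\frac12,\frac12)$ the derivative $(p^*)'$ is $O(1)$-Lipschitz and equals $(p_0^*)'+O(h)$. Also $(p^*)''=(p_0^*)''+O(h)$ outside $O(h)$-neighbourhoods of $\delta$, $\frac12-2\theta$ and $\frac12-\theta$.

For $x\in[-1,0]$, let $B(x)$ and $\check B(x)$ be the unique roots of (R) for $p$ and for $\check p=p(-\,\cdot)$. Both have derivative $1+O(h)$. By (6),

$$B(-1)=\check B(-1)=-\tfrac12,\qquad \check B(0)<B(0)=\tfrac12 .$$

On $[-1,x_*]$, differentiating (R) twice gives $B''=O(h)$ and

$$\frac{d^2}{dx^2}\Delta_p(x,B(x))=f_0''+(p^*)''(B)-2+O(h),$$

and similarly for $\check B$. Put

$$k=(B-\check B)/h=\Delta_{\check p}(\cdot,\check B)-\Delta_p(\cdot,B).$$

Call $r\in C^{1,1}[-1,x_*]$ *negligible* if $r(-1)=0$, $r'=O(h)$, $r''=O(1)$, and $r''=O(h)$ outside an $O(h)$-neighbourhood of a fixed finite subset of $(-1,0)$. The preceding estimates show that $k-(V-W)=k-WY$ is negligible.

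*Step 3: the equation* (L) *on $[-1,x_*]$.* Put $\check A=A-hk$. Define $m(x)=x-h\mu(x)$, where $\mu(x)$ is the root near $W(x)$ of

$$\mu\big(\lambda-h\check A+h\delta(2x+1-h\mu)\big)=W .$$

This equation is equivalent to

$$\lambda m+h\big(f_0(m)-m\check A\big)=\lambda x+h\big(g_0(x)-M-x\check A\big).\tag{7}$$

The function $\mu-W$ and its first two derivatives are $O(h)$. Hence $m(-1)=-1$, $0<m'\le1-h/3$ and $m''=O(h)$. Writing $m^j$ for the iterates of $m$, define

$$\hat A=\text{const}+h\sum_{j\ge0}k\circ m^j,\qquad\hat A(x_*)=-\tfrac12 .$$

The series converges in $C^{1,1}$, and $\hat A-\hat A\circ m=hk$. We claim that

$$\hat A'=Y+O(h),\qquad\hat A''=Y'+O(h).\tag{8}$$

Let $E$ be the difference between $\hat A$ and a primitive of $Y$. Then $E-E\circ m=hr$, where

$$r(x)=k(x)-\mu(x)\int_0^1Y\big(x-\tau h\mu(x)\big)\,d\tau$$

is negligible. From $E'=m'\,(E'\circ m)+hr'$ we get $E'=O(h)$. Consequently

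$$E''=(m')^2\,(E''\circ m)+O(h^2)+hr'' .$$

An orbit of $m$ visits the exceptional neighbourhood only $O(1)$ times, because its steps there are bounded below by a positive multiple of $h$. Iterating the last identity gives $E''=O(h)$. This proves (8), and so $\hat A\in\mathcal A$.

Define $P$ on $[\hat A(-1),-\frac12]$ by

$$\lambda x-\hat A(x)+h\big(f_0(x)+P(\hat A(x))-x\hat A(x)\big)=\eta .\tag{9}$$

By (5), $P(-\frac12)=\frac12$. Differentiating (9) and using (8) gives

$$hP'(\hat A)=1-\frac1Y+O(h),\qquad hP''(\hat A)=\frac{Y'}{Y^3}+O(h).\tag{10}$$

Thus $P$ is convex. It will be the conjugate of the profile for slopes below $-\frac12$, and $P-M$ will be that of the reflected profile. For the latter, (L) reads

$$\lambda x-u+h\big(g_1(x)+P(u)-M-xu\big)=\eta .\tag{11}$$

Whenever $\hat A(x)=A(x)$, we have $\hat A(m(x))=\check A(x)$. By (7) and (9), $u=\check A(x)$ then solves (11). In particular, this holds at $x=x_*$.

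*Step 4: the derivative of $P$ near $-\frac12$.* In this step all functions of $x$ are evaluated at $x_*$. By (6),

$$k+W=M+\check B-\beta(B)+hx_*k .$$

Here $B=\frac12+x_*+O(h^2)$, $\check B=B-hk$ and $k=M+O(h)$. Therefore

$$k+W=2M+(1-\theta)x_*-Mh+O(h^2),\qquad k-W=-(1+\nu)Mh+O(h^2).$$

Subtracting (11) from (9), we find that the mean value of $P'$ on $T=[-\frac12-hk,-\frac12]$ is

$$x_*+\frac{k-W}{hk}=-1-\nu+O(h).$$

By (10), $P''=\nu/(Mh)+O(1)$ on $T$. It follows that

$$-1-\tfrac32\nu+O(h)\le P'\le-1-\tfrac12\nu+O(h)\qquad\text{on }T.\tag{12}$$

*Step 5: the interval $[x_*,0]$.* At $x=0$, equation (11) has the root $-\frac12$. Its left-hand side increases with $x$ and decreases with $u$. So $\check A$ extends to $[x_*,0]$ as the root of (11) in $T$, with $\check A'=1+O(h)$ and $\check A''=O(1)$. On this interval $\check B-\check A=2\eta-h\check S$, where

$$\check S=2g_1+(1-x)\check B+P(\check A)-M-x\check A .$$

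Differentiation gives

$$\check S'=4\theta+P'(\check A)+O(h),\qquad\check S''=\frac{\nu}{Mh}+O(1).$$

For $|z|\le1$, let $b(x,z)$ and $a(x,z)$ be the roots, near $\frac12$ and $-\frac12$ respectively, of

$$b-\lambda x+h\big(z+\beta(b)-xb\big)=\eta,\qquad\lambda x-a+h(z-a-xa)=\eta .$$

These are (R) and (L) with the value of the profile replaced by $z$ and its conjugate given by the formulas in (6). We have $b-a=2\eta-hS$, where $S=2z+\beta(b)-xb-a-xa$. The function $S$ is smooth, its second derivatives are $O(1)$, and

$$S_z=2+O(h),\qquad S_x=\theta-1+O(h).$$

The equation $S(x,z)=\check S(x)$ holds at $(x_*,f_0(x_*))$, where $b=B(x_*)$ and $a=-\frac12$. It also holds at $(0,\theta Mh)$, where $b=-\check A(0)$ and $a=-\check B(0)$. It therefore defines a function $z=\hat\varphi(x)$ on $[x_*,0]$ with these endpoint values, and

$$2\hat\varphi'=1+3\theta+P'(\check A)+O(h),\qquad2\hat\varphi''=\frac\nu{Mh}+O(1).$$

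Since $\theta/2<\nu<\theta$ and $M<\frac12$, estimate (12) gives $\hat\varphi\in\mathcal F$ for small $h$.

Along the graph of $\hat\varphi$, both $a$ and $b$ have derivative $1+O(h)$. Hence $a\ge-\frac12$ and $b\le\frac12$ there, and both stay in the ranges covered by (6).

Fix $h$ small. The map $(A,\varphi)\mapsto(\hat A,\hat\varphi)$ is continuous in the uniform norm: it involves only conjugation, roots of uniformly strictly monotone equations, and a uniformly convergent series. By Schauder's theorem it has a fixed point, which we use from now on.

Define $q$ by

$$q^*(u)=\begin{cases}P(u),&A(-1)\le u\le-\frac12,\\ p^*(u),&|u|\le\frac12,\\ P(-u)-M,&\frac12\le u\le-A(-1),\\+\infty,&\text{otherwise.}\end{cases}$$

The right-hand side is a closed function by (6), (10) and (12). The profile $q$ has the following properties:

- It is $2$-Lipschitz and equals $p$ on $[-1,1]$.
- It satisfies $q(x)-q(-x)=M$ for $x\ge1$.
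- By (10), every $u\in\operatorname{dom}q^*$ is a subgradient of $q$ at some point $x$ with $|x|\le1/(8h)$.
- For each $x\in[-1,0]$, equations (R) and (L) have roots for $q$ and for $q(-\,\cdot)$ with the same difference. This follows from Step 3 on $[-1,x_*]$ and from the present step on $[x_*,0]$.

*Step 6: assembly.* Put $N=1/h$, $x_n=nN/2$ and $\varepsilon=\lambda N^2/2+N\eta$. Define

$$f(x)=\frac\lambda2x^2+\max_{n\in\mathbb Z}\Big\{q\big((-1)^n(x-x_n)\big)-\frac\lambda2(x-x_n)^2\Big\},\qquad g(x)=f(-x).$$

The $n$-th term is the largest on an interval with endpoints $x_n\pm N/4+O(1)$. The function $f-\lambda x^2/2$ is $N$-periodic and symmetric about $-N/4$, and its translate by $N/2$ is $g-\lambda x^2/2$.

So the difference between the lengths of $\partial_\varepsilon f(x)$ and $\partial_\varepsilon g(x)$ is odd and changes sign under translation by $N/2$. It suffices to show that it vanishes on $[-N/2+1,0]$.

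For $u\in\operatorname{dom}q^*$ we have

$$f^*(\pm\lambda N+u)=q^*(u)\pm Nu+\tfrac12\lambda N^2 .$$

For $x\in[-1,0]$, the equations $\Delta_f(x,\lambda N+B)=\varepsilon$ and $\Delta_f(x,-\lambda N+A)=\varepsilon$ are therefore exactly (R) and (L). Their roots give the endpoints of $\partial_\varepsilon f(x)$. The same holds for $g$ with the reflected profile, so the lengths agree on $[-1,0]$.

It remains to treat $J_0$, where $J_j=[jN-N/2+1,\,jN-1]$. On each $J_j$ we have $f-g=-M$. The endpoints of

$$U_j=\big[j\lambda N-\tfrac12\lambda N+\tfrac12,\ j\lambda N-\tfrac12\big]$$

are subgradients of both $f$ and $g$ at the corresponding endpoints of $J_j$. Hence $f^*-g^*=M$ on $U_j$, and $\Delta_f=\Delta_g$ on $J_0\times U_j$.

At $x=-1$, the endpoints of $\partial_\varepsilon f(x)$ are $-\lambda N+A(-1)\in U_{-1}$ and $\lambda N-\frac12\in U_1$. By symmetry, they also lie in $U_{-1}$ and $U_1$ at the other end of $J_0$. By (1) they are nondecreasing in $x$, so they lie in these intervals throughout $J_0$. Thus $\partial_\varepsilon f=\partial_\varepsilon g$ on $J_0$.

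We have shown that $f$ and $g$ are ε-equivalent. Their difference is $N$-periodic and takes both values $\pm M$. The translation $c$ is periodic and locally Lipschitz, so it has a global Lipschitz constant $L$. The maps $F(x)=(L+1)x$ and $G=F+c$ have the required properties. ∎

**Remark 5.2.** Composing $f$ and $g$ with a nonzero continuous linear functional gives ε-equivalent functions of rank one, with non-affine difference, on any $X\ne\{0\}$. The rank hypothesis in Theorem 3.6 therefore cannot be dropped in any such space. Lemmas 3.1 and 3.2 limit the failure on the line: the difference stays within $\varepsilon$ of an affine function, and it is affine if $f$ has a non-vertical asymptote.
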